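\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bR}{\boldsymbol R}

\title{Nonparametric identification of regime-switching models with independent regimes and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regime-switching model with independent regimes, several independent processes run side by side and a hidden switch decides which one is observed. We prove that such models are nonparametrically identifiable even when the switch is non-Markovian, is non-stationary and reacts to past observations. The law of the observed series determines the number of Markov regimes, their transition densities, and the joint law of the series and its partition among those regimes. The regimes may overlap completely or be identical, and any number of i.i.d.\ spike regimes may be present. The main hypothesis is that the switching probabilities are piecewise quotients of finite-rank functions, while the transition densities are nowhere of this form. It covers logistic and threshold switching, Gaussian autoregressions and generic transition densities, and neither half of it can be dropped. The key idea is to read the likelihood at a random point as a linear relation over a countable field. As a consequence, exact and truncated maximum likelihood estimators are strongly consistent over compact, possibly nonparametric, classes with either Markovian switching, or feedback and one base regime.
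\end{abstract}

\noindent\textit{Keywords}: Electricity price model, identifiability, interleaved Markov chains, linear disjointness, Markov-switching time series

\section{Introduction}
Wholesale electricity prices can jump to many times their usual level and return almost at once. Markovian-regime-switching (MRS) models with \emph{independent regimes} \cite{huisman,janczura} reproduce this by letting a base process continue unobserved during a spike, so that the first price after the spike depends on the last price before it. In the \emph{dependent regime} models of Hamilton \cite{hamilton} it would depend on the spike itself. Independence complicates the likelihood, because the lag on which a price depends is hidden. Bean, Lewis and Nguyen \cite{bean} dealt with this by attaching a counter to each autoregressive regime. They obtained exact forward, backward and EM algorithms, together with cheaper truncated versions. They gave simulation evidence of consistency, and suggested that their methods extend from AR(1) regimes to general Markov chains.

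Any such method presupposes that there is a unique decomposition to be found. Is the division of a price series into base prices and spikes a property of the data, or an artefact of the Gaussian, log-normal and Markov assumptions used to fit it? The question is sharper when the chance of a spike responds to recent prices, which we call \emph{feedback}. Serial dependence can then be attributed either to the regimes or to the switch.

We show that, for independent regimes, the division is a property of the data. Consider a model whose transition densities satisfy an explicit non-degeneracy condition, and a competitor with no more Markov regimes and completely arbitrary densities. Both switches may depend on time, on the whole regime history, and on past observations through any rule in a large class. If the two models give the observations the same law, then they also agree on the joint law of the observations and the hidden counters that generate them (Theorem~\ref{thm:links}). It follows that they have the same Markov regimes and, up to the ambiguities of i.i.d.\ mixtures and of labelling, the same switch (Theorem~\ref{thm:param}). We need no rank condition on the switch, no separation between regimes, and no smoothness.

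We define the models in Section~\ref{sec:model} and review earlier work in Section~\ref{sec:existing}. Section~\ref{sec:subst} develops the algebraic tool, and Section~\ref{sec:ident} uses it to prove the identification theorems and to show that the hypotheses on the densities and on the switch are needed. Section~\ref{sec:conditions} checks the hypotheses for specific models. Section~\ref{sec:mle} proves consistency of maximum likelihood estimation, Section~\ref{sec:appl} applies this to electricity price models, and Section~\ref{sec:concl} concludes.

\subsection{Models with feedback: A brief introduction}\label{sec:model}
Observations take values in a Borel subset $\X$ of a Euclidean space, with a $\sigma$-finite reference measure. The words \emph{null} and \emph{a.e.}\ refer to products of this measure, and $\nu$ is a probability measure equivalent to it. The regimes are $\mathcal S=\{1,\dots,M\}$. The first $k$ are \emph{Markov regimes} and the others are i.i.d.

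A model $\M$ consists of densities $g_j$ for $j\in\mathcal S$, transition densities $K_{i,h}(x,y)$ for $i\le k$ and $h\ge1$, and a \emph{switching rule} $q$. Given the past, $R_t=j$ with probability $q_t(j\mid\bR_{0:t-1},\bX_{0:t-1})$. If $R_t=i\le k$ and Regime $i$ was last visited at time $t-h$, then $X_t$ is drawn from $K_{i,h}(X_{t-h},\cdot)$. Otherwise $X_t$ is drawn from $g_{R_t}$. Only $X=\{X_t\}_{t\ge0}$ is observed.

\begin{example}[Two clocks]
Let $B^1,\dots,B^M$ be independent stationary processes with marginal densities $g_j$. For $i\le k$ let $B^i$ be a Markov chain with transition density $K_i$, and let the others be i.i.d. Setting $X_t=B_t^{R_t}$ gives the model with $K_{i,h}=K_i^h$, the $h$-step density. We call this the \emph{calendar clock}. If each chain moves only when observed, we get the \emph{visit clock}, $K_{i,h}=K_i$. Both specifications appear in \cite{bean}.
\end{example}

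A pair $(s,t)$ with $s<t$ is a \emph{link} of a regime sequence $\br$ if $s$ and $t$ are consecutive visits to the same Markov regime. Its \emph{length} $t-s$ is the counter of \cite{bean} for the current regime. Let $L(\br)$ be the set of links, recorded without regime labels. A \emph{strand} is a maximal set of at least two times connected by links, and a time is \emph{free} if it lies in no strand. The joint density of $(\bR_{0:n},\bX_{0:n})$ is
\begin{equation}\label{eq:density}
f(\br,\bx)=a_{\br}(\bx)\prod_{(s,t)\in L(\br)}K_{r_t,t-s}(x_s,x_t),
\end{equation}
where $a_{\br}(\bx)$ is the product of the switching probabilities and of the factors $g_{r_t}(x_t)$ for those $t$ at which no link ends. We write $L_n=L(\bR_{0:n})$ and $L=\bigcup_nL_n$.

A function on $\X^m$ has \emph{finite rank} if it is a finite sum of products $\varphi_1(x_1)\cdots\varphi_m(x_m)$ of measurable functions. It is \emph{decomposable} if, up to a null set, $\X^m$ splits into countably many measurable pieces on each of which it is a quotient of two finite-rank functions. Sums, products and quotients of decomposable functions are decomposable. A rule is decomposable if every $q_t(j\mid\br_{0:t-1},\cdot)$ is, and then so is every $a_{\br}$.

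\begin{example}[Decomposable rules]\label{ex:rules}
The following rules are decomposable, and each may also depend arbitrarily on $t$ and on the regime history.
\begin{enumerate}
\item[(i)] Any rule without feedback, such as a Markov, semi-Markov or seasonal switch.
\item[(ii)] Any rule that depends on a single past observation, in any way.
\item[(iii)] Any multinomial logistic rule with additive indices $\sum_{s<t}\psi_{j,s,t}(x_s)$.
\item[(iv)] Any rule with countably many values, such as a threshold rule applied to a moving average.
\end{enumerate}
\end{example}

A function on $\X^2$ is \emph{nowhere decomposable} if it agrees with no decomposable function on a non-null set. In particular, it is a.e.\ non-zero. We use two conditions on a model.
\begin{enumerate}
\item[(A1)] Every $K_{i,h}$ is nowhere decomposable.
\item[(A2)] For every $i\le k$, $h\ge1$ and non-null $E\subset\X^2$, almost surely Regime $i$ has infinitely many links $(s,s+h)$ with $(X_s,X_{s+h})\in E$.
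\end{enumerate}
Condition (A2) says that every part of every transition density keeps being used. Section~\ref{sec:conditions} shows that (A1) holds for Gaussian autoregressions and for generic transition densities, and that (A2) holds under a lower bound on the switching probabilities.

\subsection{Existing results}\label{sec:existing}
Identifiability of switching models has usually come from one of two sources. The first is the Markov property of the switch. Hidden Markov models are nonparametrically identifiable when the transition matrix is ergodic and of full rank and the emission laws are distinct \cite{alexandrovich}, a result that builds on \cite{allman,gassiat}. The second is linear independence of a prescribed family of densities \cite{yakowitz}. For dependent regimes, Balsells-Rodas and co-authors \cite{balsells24,balsells26a} use this to identify Gaussian transitions with analytic means and covariances under any switch without feedback.

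Switching probabilities that depend on observed variables are common in applications \cite{diebold}. The closest identification results that we know of under feedback concern dependent regimes. Ailliot and P\`ene \cite{ailliot} treat linear Gaussian regimes with logistic switching. Balsells-Rodas, Xiang, Sumba and Li \cite{balsells26b} treat distinct analytic Gaussian regimes, and identify the switch when it is analytic and sticky and the regimes are separated. For dependent regimes, some restriction of this kind is unavoidable.

\begin{example}[Dependent regimes are not identifiable]
Let $X_t$ be drawn from $K_{R_t}(X_{t-1},\cdot)$, where the $R_t\in\{1,2\}$ are fair coin tosses. Then $X$ is a Markov chain with transition density $(K_1+K_2)/2$. Neither $K_1$ nor the number of regimes is determined.
\end{example}

Independent regimes have been studied on finite alphabets as \emph{interleaved Markov chains}, with the visit clock and without feedback. Batu, Guha and Kannan \cite{batu} introduced the inference problem, and Seroussi, Szpankowski and Weinberger \cite{seroussi} analysed uniqueness when the chains have disjoint alphabets. In that case each observation reveals its strand. Here all the Markov regimes have full support, and the strands remain hidden.

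\section{A substitution rule for densities}\label{sec:subst}
If two models give $X$ the same law, then two sums of terms of the form (\ref{eq:density}) are equal. We fix a typical $\bx$ and regard this as a relation among real numbers. The coefficients $a_{\br}(\bx)$ lie in a countable field, and the factors attached to different pairs of times turn out to be linearly disjoint over it. Linear disjointness is a classical notion from field theory, and we obtain it by a standard exhaustion argument.

For a countable family $\F$ of measurable real functions on $\X$, let $\F(x_1,\dots,x_m)$ be the subfield of $\mathbb R$ generated by the numbers $\varphi(x_a)$ with $\varphi\in\F$ and $a\le m$. The family may contain constant functions. A measurable function $\psi$ is decomposable if and only if $\psi(\bx)\in\F(\bx)$ a.e.\ for some $\F$. Indeed, in one direction we collect the factors that appear on all the pieces. In the other, we enumerate the countably many rational expressions in the $\varphi(x_a)$, and split $\X^m$ according to the first one that equals $\psi$. Likewise, $K$ is nowhere decomposable if and only if, for every $\F$, we have $K(x,y)\notin\F(x,y)$ a.e.

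Let $\K$ be a countable family of measurable real functions on $\X^2$ that contains the constant $1$. Given $\F$, a point $\bx\in\X^{n+1}$ and a pair $e=(s,t)$ with $0\le s<t\le n$, define the following.
\begin{itemize}
\item $F_e=\F(x_s,x_t)$.
\item $E_e$ is the $F_e$-linear span of the numbers $\kappa(x_s,x_t)$, $\kappa\in\K$.
\item $G_e$ is the field generated by $\F(\bx)$ and all the $E_{e'}$ with $e'\ne e$.
\end{itemize}

\begin{lemma}[Saturation]\label{lem:sat}
Every countable family $\F_0$ is contained in a countable family $\F$ with the following property. For every $n$, a.e.\ $\bx\in\X^{n+1}$ and every $e=(s,t)$, any numbers $\kappa_1(x_s,x_t),\dots,\kappa_m(x_s,x_t)$ with $\kappa_l\in\K$ that are linearly independent over $F_e$ are linearly independent over $G_e$.
\end{lemma}
\begin{proof}
For a finite list $\boldsymbol\kappa$ from $\K$, let $\Delta(\boldsymbol\kappa,\F)$ be the set of $(x,y)$ at which its values are linearly dependent over $\F(x,y)$. This set increases with $\F$. It is measurable, because there are only countably many candidate relations. The supremum of $\nu^2(\Delta(\boldsymbol\kappa,\F))$ over countable families is attained by the union of a maximising sequence. Let $\F$ be the union of $\F_0$ and one maximiser for each list. Then $\Delta(\boldsymbol\kappa,\F')\setminus\Delta(\boldsymbol\kappa,\F)$ is null for every list and every countable $\F'\supset\F$.

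Now fix $x_u$ for all $u\notin\{s,t\}$. Form $\F'$ by adding to $\F$ the functions $\kappa(x_u,\cdot)$ and $\kappa(\cdot,x_u)$ and the constants $\varphi(x_u)$ and $\kappa(x_u,x_v)$, for $\kappa\in\K$, $\varphi\in\F$ and $u,v\notin\{s,t\}$. No pair other than $e$ involves both $s$ and $t$, so $G_e\subset\F'(x_s,x_t)$. The assertion therefore holds for a.e.\ $(x_s,x_t)$. The set of $\bx$ at which it fails is measurable, and Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}[A substitution rule]\label{lem:subst}
Let $\F$ and $\bx$ have the property in Lemma~\ref{lem:sat}. Suppose that
\[
\sum_w a_w\prod_e v_{w,e}=0,
\]
where the sum is finite, the product runs over all pairs, $a_w\in\F(\bx)$ and $v_{w,e}\in E_e$. Then, for any $F_e$-linear maps $\pi_e:E_e\to E_e$,
\[
\sum_w a_w\prod_e\pi_e(v_{w,e})=0.
\]
\end{lemma}
\begin{proof}
It is enough to apply the maps one at a time. For a given $e$, the relation reads $\sum_wb_wv_{w,e}=0$ with $b_w\in G_e$. Choose an $F_e$-basis $(z_l)$ of $E_e$ from among the numbers $\kappa(x_s,x_t)$, and write $v_{w,e}=\sum_l\beta_{w,l}z_l$ with $\beta_{w,l}\in F_e$. By Lemma~\ref{lem:sat}, $\sum_wb_w\beta_{w,l}=0$ for each $l$. Multiplying by $\pi_e(z_l)$ and summing gives $\sum_wb_w\pi_e(v_{w,e})=0$, which is a relation of the original form.
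\end{proof}

\section{A nonparametric identification theorem}\label{sec:ident}
In Sections~\ref{sec:calib}--\ref{sec:regimes} we assume the following.
\begin{enumerate}
\item[(H)] The models $\M$ and $\M'$ have decomposable rules and give $X$ the same law. The model $\M$ has $k\ge1$ Markov regimes and satisfies (A1) and (A2). The model $\M'$ has $k'\le k$ Markov regimes.
\end{enumerate}
Primes denote quantities belonging to $\M'$. Nothing is assumed about its densities or its number of i.i.d.\ regimes. If both models satisfy (A1) and (A2), then $k'\le k$ is no restriction, since they can be interchanged.

The substitution rule lets us discard all terms that lack a given link. This alone is not enough, because the competitor's transition densities may differ from the true ones by decomposable functions, or be linear combinations of them. We therefore reserve a few links for testing which transition density is in use. While one strand is being tested, the other $k-1$ strands occupy all but one of the Markov regimes. This prevents the tested strand from changing regime.

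\subsection{Calibrated link patterns}\label{sec:calib}
Let $\mathcal C$ be the disjoint union of the sets of Markov regimes of the two models, and write $K_{c,h}$ for the transition densities of $c\in\mathcal C$. The letter $i$ denotes a Markov regime of $\M$. Let $\K$ consist of $1$ and all the $K_{c,h}$. Choose $\F$ by Lemma~\ref{lem:sat}, large enough that every $a_{\br}(\bx)$ and $a'_{\br}(\bx)$ lies in $\F(\bx)$ a.e. Define the measurable sets
\[
U_{i,c,h}=\{(x,y):K_{i,h}(x,y)\notin\F(x,y)\,K_{c,h}(x,y)\}.
\]
Write $c\sim i$ if $U_{i,c,h}$ is null for every $h$. Since $K_{i,h}\neq0$ a.e., this says that for every $h$ the ratio $K_{c,h}(x,y)/K_{i,h}(x,y)$ is a.e.\ a non-zero element of $\F(x,y)$. Hence $\sim$ is an equivalence relation on the Markov regimes of $\M$, and $\{i:c\sim i\}$ is either empty or one equivalence class. If $c\not\sim i$, let $h(i,c)$ be the \emph{least} $h$ for which $U_{i,c,h}$ is non-null.

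Let $\Lambda$ be the link set of a regime sequence on $\{0,\dots,n\}$, and let $\bx\in\X^{n+1}$. We call $(\Lambda,\bx)$ \emph{calibrated} if $\Lambda$ has exactly $k$ strands and there are times $t^-<t^+$ with the following properties.
\begin{enumerate}
\item[(i)] Every strand starts at or before $t^-$ and ends at or after $t^+$.
\item[(ii)] For every strand $C$ and every pair $c\not\sim i$, we can select a link $e(C,i,c)=(s,t)$ of $C$ with $t-s=h(i,c)$ and $(x_s,x_t)\in U_{i,c,t-s}$.
\item[(iii)] The closed intervals $[s,t]$ of these selections are pairwise disjoint and lie strictly between $t^-$ and $t^+$.
\end{enumerate}
Only finitely many links need to be selected, and (A2) supplies infinitely many candidates for each. Therefore
\begin{equation}\label{eq:calibrated}
\mathbb P^{\M}\big((L_n,\bX_{0:n})\text{ is calibrated}\big)\longrightarrow1.
\end{equation}

\subsection{Recovering the links}
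Let $f_\Lambda(\bx)=\sum_{\br:L(\br)=\Lambda}f(\br,\bx)$ be the joint density of $(L_n,\bX_{0:n})$ under $\M$, and define $f'_\Lambda$ in the same way.

\begin{lemma}[A comparison of densities]\label{lem:compare}
Assume (H). For a.e.\ $\bx\in\X^{n+1}$, we have $f_\Lambda(\bx)\le f'_\Lambda(\bx)$ whenever $(\Lambda,\bx)$ is calibrated.
\end{lemma}
\begin{proof}
For $e=(s,t)$ write $\kappa_{c,e}=K_{c,t-s}(x_s,x_t)$. After discarding a null set of $\bx$, we may assume that Lemma~\ref{lem:subst} applies, that all the $a_{\br}(\bx)$ and $a'_{\br}(\bx)$ lie in $\F(\bx)$, and that
\begin{equation}\label{eq:relation}
\sum_{\bw}f(\bw,\bx)-\sum_{\bw}f'(\bw,\bx)=0.
\end{equation}
By (A1), we may also assume for all $i$, $c$ and $e=(s,t)$ that
\begin{equation}\label{eq:lines}
\kappa_{i,e}\notin F_e,\qquad\text{and}\qquad F_e\kappa_{c,e}=F_e\kappa_{i,e}\ \text{ whenever $U_{i,c,t-s}$ is null.}
\end{equation}
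By (\ref{eq:density}), relation (\ref{eq:relation}) has the form required in Lemma~\ref{lem:subst}. The factor $v_{\bw,e}$ is $\kappa_{c,e}$ if $e$ is a link of $\bw$ in Regime $c$, and is $1$ if $e$ is not a link of $\bw$.

Let $(\Lambda,\bx)$ be calibrated, and label its strands $C_1,\dots,C_k$ in any order. Say that a sequence $\bw$, of either model, \emph{matches} this labelling if $L(\bw)=\Lambda$ and, for each $i$, its regime $c_i$ on $C_i$ satisfies $c_i\sim i$. We claim that
\begin{equation}\label{eq:class}
\sum_{\bw\text{ matching}}f(\bw,\bx)=\sum_{\bw\text{ matching}}f'(\bw,\bx).
\end{equation}

Call the links $e(C_i,i,c)$ \emph{test links}, and call all other links of $\Lambda$ \emph{ordinary}. Below, \emph{free} refers to $\Lambda$. Choose $F_e$-linear maps as follows.
\begin{enumerate}
\item[(a)] If $e$ is an ordinary link of $C_i$, let $\pi_e(\kappa_{i,e})=\kappa_{i,e}$ and $\pi_e(1)=0$.
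\item[(b)] If $e=e(C_i,i,c)$, let $\pi_e(\kappa_{i,e})=\kappa_{i,e}$ and $\pi_e(\kappa_{c,e})=0$.
\item[(c)] If one end of $e$ is in $C_i$ and the other is free, let $\pi_e(1)=1$ and $\pi_e(\kappa_{i,e})=0$.
\item[(d)] Otherwise, let $\pi_e$ be the identity.
\end{enumerate}
The maps in (a) and (c) exist because $\kappa_{i,e}\notin F_e$. Those in (b) exist because $\kappa_{i,e}\notin F_e\kappa_{c,e}$. By (\ref{eq:lines}), every factor of a matching sequence is left unchanged. So (\ref{eq:class}) will follow from Lemma~\ref{lem:subst} once we show that every $\bw$ with $\prod_e\pi_e(v_{\bw,e})\ne0$ matches. Fix such a $\bw$. By (a), every ordinary link is a link of $\bw$.

\emph{Step 1: $\bw$ is constant on each strand, and uses a different Markov regime on each.}
The sequence $\bw$ takes the same Markov value at the two ends of an ordinary link. Consider a test link $(s,t)$ of $C_i$. By properties (i) and (iii), $C_i$ has an ordinary link ending at $s$ and another starting at $t$. Thus $w_s$ and $w_t$ are Markov regimes.

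For $j\ne i$, the links of $C_j$ that meet $[s,t]$ are consecutive and ordinary, so they are links of $\bw$ in a single regime $b_j$. One of them has $s$ in its interior and one has $t$ in its interior. Hence neither $w_s$ nor $w_t$ equals $b_j$. Two different links of one regime cannot have a common interior point, so the $k-1$ regimes $b_j$ are distinct. The model has at most $k$ Markov regimes, and therefore $w_s=w_t$.

It follows that $\bw$ has a constant Markov value $c_i$ on each $C_i$. Each strand has an ordinary link with $t^-+\frac12$ in its interior, so $c_1,\dots,c_k$ are distinct. They therefore exhaust the Markov regimes of the model.

\emph{Step 2: $c_i\sim i$ for each $i$.}
Suppose that $c_i\not\sim i$, and let $(s,t)=e(C_i,i,c_i)$. Since $w_s=w_t=c_i$, the sequence $\bw$ has a link $e=(s,u)$ with $u\le t$. If $u=t$, its factor is sent to zero by (b). If $u<t$, then $u$ is not in $C_i$, and by Step 1 it is in no other strand, so it is free. Moreover $u-s<h(i,c_i)$, so $U_{i,c_i,u-s}$ is null. By (\ref{eq:lines}), the factor $\kappa_{c_i,e}$ lies in $F_e\kappa_{i,e}$, and it is sent to zero by (c). Both cases contradict the choice of $\bw$.

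\emph{Step 3: $\bw$ is in an i.i.d.\ regime at every free time.}
Otherwise some $c_i$ is visited at a free time. Its visits then consist of $C_i$ and some free times, so one of its links joins a time in $C_i$ to a free time. By Step 2 and (\ref{eq:lines}), the factor of this link is sent to zero by (c), which is again a contradiction.

Thus $L(\bw)=\Lambda$ and $\bw$ matches, which proves (\ref{eq:class}).

Finally, two labellings have either the same matching sequences or none in common, according to whether or not they give equivalent labels to every strand. Every sequence of $\M$ with link set $\Lambda$ matches the labelling that it induces. Sum (\ref{eq:class}) over one labelling from each class. The left-hand side becomes $f_\Lambda(\bx)$, and the right-hand side is at most $f'_\Lambda(\bx)$.
\end{proof}

\begin{theorem}[The links are identifiable]\label{thm:links}
Under (H), the pair $(X,L)$ has the same law in $\M$ and $\M'$.
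\end{theorem}
\begin{proof}
By Lemma~\ref{lem:compare}, the total variation distance between the two laws of $(\bX_{0:n},L_n)$ is
\[
\sum_\Lambda\int\big(f_\Lambda-f'_\Lambda\big)^+\le\mathbb P^{\M}\big((L_n,\bX_{0:n})\text{ is not calibrated}\big).
\]
The right-hand side tends to zero by (\ref{eq:calibrated}). The left-hand side is non-decreasing in $n$, because $(\bX_{0:n},L_n)$ is a function of $(\bX_{0:n+1},L_{n+1})$. So it is zero for every $n$.
\end{proof}

\subsection{Recovering the regimes and the switch}\label{sec:regimes}
Two Markov regimes have the same \emph{type} if their transition densities agree a.e.\ for every $h$. Let $Y_t=R_t$ if $R_t$ is a Markov regime, and $Y_t=0$ otherwise. Separating several i.i.d.\ regimes from one another is an ordinary mixture problem, which may have many solutions. The following condition removes it.
\begin{enumerate}
\item[(D)] The two models have the same number of i.i.d.\ regimes. There are disjoint sets, one for each of these, outside which the corresponding densities of both models vanish.
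\end{enumerate}
Condition (D) holds when each model has no i.i.d.\ regime, when each has exactly one, and when each has a spike regime above and a drop regime below a given level.

\begin{theorem}[The regimes and the switch are identifiable]\label{thm:param}
Under (H) we have $k'=k$, and the Markov regimes of $\M'$ can be numbered so that $K'_{i,h}=K_{i,h}$ a.e.\ for all $i$ and $h$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] If the Markov regimes of $\M$ have distinct types, then $(Y,X)$ has the same law in both models. Under (D), so does $(R,X)$.
\item[(ii)] Suppose that (D) holds, and that the switches are homogeneous Markov chains without feedback, with transition matrices $P$ and $P'$, where $P$ is irreducible. Then, whether or not the types are distinct, the numbering can be chosen so that also $P'=P$ and $g'_j=g_j$ a.e.\ for $j>k$.
\end{enumerate}
\end{theorem}
\begin{proof}
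Under $\M$, the set $L$ almost surely has exactly $k$ strands, and each has the recurrence property in (A2). By Theorem~\ref{thm:links} the same is true under $\M'$. Hence $k'=k$, and in both models the strands are the sets of visits to the Markov regimes.

We show that the type of a strand can be read from $(X,L)$. Let $c,c'\in\mathcal C$ have different types, and choose $h$ such that $K_{c,h}$ and $K_{c',h}$ differ on a non-null set. Let $\psi$ be the indicator of $\{K_{c,h}>K_{c',h}\}$, and let $m_c(x)$ and $m_{c'}(x)$ be the integrals of $\psi(x,\cdot)$ against $K_{c,h}(x,\cdot)$ and $K_{c',h}(x,\cdot)$. There are $\varepsilon>0$ and a non-null set $A$ on which $m_c-m_{c'}\ge\varepsilon$. A given strand has infinitely many links $(s_l,t_l)$ of length $h$ with $X_{s_l}\in A$. Consider
\[
\frac1N\sum_{l=1}^N\big[\psi(X_{s_l},X_{t_l})-m_c(X_{s_l})\big].
\]
Whether such a link ends at time $t$ is decided before $X_t$ is drawn. By the strong law for bounded martingale differences, the average tends to $0$ if the strand has the type of $c$. Its upper limit is at most $-\varepsilon$ if the strand has the type of $c'$.

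These finitely many tests express the type of each strand as a function of $(X,L)$, the same function in both models. The multiset of the $k$ types thus has the same law in both. It is deterministic in each, which proves the first assertion.

If the types are distinct, then $Y$ is a function of $(X,L)$. Under (D), the regime at a free time $t$ is determined by $X_t$. This proves (i).

For (ii), let $\widehat R$ be $R$ with the Markov regimes renumbered in order of first visit. It is a function of $(X,L)$. It visits every state infinitely often under $\M$, and hence under $\M'$. Record its limiting transition frequencies together with the types of its strands. Under $\M$, this record is almost surely a renumbering of $P$ and the types of $\M$. Under $\M'$, it is a renumbering of $P'$ and the types of $\M'$. The record has the same law in both models, so some pair of renumberings agree. Finally, the empirical law of the observations made in an i.i.d.\ Regime $j$ converges to $g_j$ under $\M$ and to $g'_j$ under $\M'$.
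\end{proof}

\paragraph{Remark 3.1: Initial conditions.}
The proofs of Theorems~\ref{thm:links} and~\ref{thm:param} make no use of the form of the density at the first visit to a Markov regime, except through the decomposability of $a_{\br}$. That density may therefore depend on the time and on the past, provided that (\ref{eq:density}) holds with $a_{\br}$ decomposable.

\subsection{The conditions are needed}
Some condition on the transition densities is needed to identify even the number of Markov regimes. For instance, a regime with $K(x,y)=b(x)g(y)+(1-b(x))\tilde g(y)$ can be replaced, under either clock, by two i.i.d.\ regimes and a decomposable rule. The next result shows that (A1) is exactly the right condition for Theorem~\ref{thm:links} in a model with positive densities and an i.i.d.\ regime.

\begin{theorem}[A converse]\label{thm:converse}
Let $\M$ have $1\le k<M$, a decomposable rule, and strictly positive densities and switching probabilities. If (A1) fails, then another decomposable rule, used with the same densities, gives the same law of $X$ and a different law of $(X,L)$. If the other rule is not required to be decomposable, this is so whether or not (A1) fails.
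\end{theorem}
\begin{proof}
Let $K_{i,h}$ agree with a decomposable function on a non-null set $E$. For the last assertion, take any $i$ and $h$ and let $E=\X^2$. Let $Q(\br)$ be the product of the switching probabilities along $\br$, as a function of $\bx$. Consider the sequences $\bu=(i,M,\dots,M,i)$ and $\bv=(M,M,\dots,M,i)$ on $\{0,\dots,h\}$. After any common continuation, the products of their observation densities have ratio
\[
\tau=\frac{g_i(x_0)K_{i,h}(x_0,x_h)}{g_M(x_0)g_i(x_h)}.
\]
Writing concatenation as juxtaposition, set
\[
\alpha=\frac{\mathbb I_E(x_0,x_h)\,Q(\bv M)}{\tau Q(\bu i)+Q(\bv M)},\qquad
\beta=\frac{\mathbb I_E(x_0,x_h)\,\tau Q(\bu i)}{\tau Q(\bu i)+Q(\bv M)}.
\]
These are functions of $\bx_{0:h}$ with values in $[0,1)$, and $\alpha\tau Q(\bu i)=\beta Q(\bv M)$. For every continuation $\bw$, possibly empty, define
\begin{align*}
Q'(\bu i\bw)&=(1-\alpha)Q(\bu i\bw), & Q'(\bv i\bw)&=Q(\bv i\bw)+\alpha\tau Q(\bu i\bw),\\
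Q'(\bv M\bw)&=(1-\beta)Q(\bv M\bw), & Q'(\bu M\bw)&=Q(\bu M\bw)+\beta\tau^{-1}Q(\bv M\bw),
\end{align*}
and let $Q'=Q$ on all other sequences. Then $Q'>0$ and $\sum_jQ'(\br j)=Q'(\br)$ for every $\br$. So $Q'(\br j)/Q'(\br)$ is a switching rule, and it is decomposable when $\tau\,\mathbb I_E$ is.

For every $j$ and $\bw$, the sum $f(\bu j\bw,\bx)+f(\bv j\bw,\bx)$ is unchanged, so the law of $X$ is unchanged. However, the probability that both $(0,h)$ and $(h,h+1)$ are links has strictly decreased.
\end{proof}

In particular, infinite rank cannot replace (A1) in Theorem~\ref{thm:links}. An AR(1) process with Cauchy innovations has transition densities of infinite rank, but they are rational functions.

\section{Model-specific conditions}\label{sec:conditions}
\begin{lemma}[Gaussian-type densities]\label{lem:gauss}
Let $a,b:\X\to\mathbb R$ be measurable with null level sets. Let $\gamma_1,\dots,\gamma_m$ be distinct and non-zero, and let $c_1,\dots,c_m$ be decomposable and a.e.\ non-zero. Then
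\[
K(x,y)=\sum_{l=1}^mc_l(x,y)\exp\{\gamma_la(x)b(y)\}
\]
is nowhere decomposable.
\end{lemma}
\begin{proof}
Suppose not. Then there are a non-null set $E$ and a finite family $\F$, of size $d$ say, such that on $E$ the $c_l$ are non-zero, and they and $K$ take values in $\F(x,y)$. Choose $\beta_1,\dots,\beta_J$, linearly independent over $\mathbb Q$, such that each $\gamma_l$ is an integer combination of them. The exponentials in $K$ are distinct non-constant Laurent monomials in $z_\alpha(x,y)=\exp\{\beta_\alpha a(x)b(y)\}$, $\alpha\le J$. So, on $E$, these $J$ numbers are algebraically dependent over $\F(x,y)$.

Let $\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_N$ be independent with law $\nu$. Two applications of Jensen's inequality show that all $N^2$ pairs $(\xi_i,\eta_j)$ lie in $E$ with probability at least $\nu^2(E)^{N^2}>0$. On this event, the $JN^2$ numbers $z_\alpha(\xi_i,\eta_j)$ generate a field of transcendence degree at most $2dN+(J-1)N^2$ over $\mathbb Q$.

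On the other hand, a non-zero rational polynomial in these numbers is a linear combination of exponentials of distinct quadratic forms in the $2N$ variables $a(\xi_i),b(\eta_j)$. Restricting to a ray on which the forms take distinct values shows that this analytic function is not identically zero. By Fubini's theorem and induction, its zero set is null under a product of atomless laws. So the $JN^2$ numbers are almost surely algebraically independent, which is a contradiction when $N>2d$.
\end{proof}

Consequently (A1) holds, under either clock, for an AR(1) process with non-zero coefficient whose innovations are Gaussian or a finite Gaussian mixture. To see this, group the components of the $h$-step innovation by their variances. It also holds after any smooth invertible change of the price scale. Under the visit clock it holds for $B_t=m(B_{t-1})+\sigma\varepsilon_t$ with Gaussian $\varepsilon_t$, for every measurable $m$ with null level sets.

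\begin{lemma}[Generic densities]\label{lem:generic}
Let $G$ be a transition density all of whose powers are nowhere decomposable, and let $K$ be any transition density. For all but countably many $\varepsilon\in[0,1]$, all powers of $K_\varepsilon=(1-\varepsilon)K+\varepsilon G$ are nowhere decomposable.
\end{lemma}
\begin{proof}
Otherwise there are $h\ge1$, $\eta>0$ and infinitely many $\varepsilon$ for which $K_\varepsilon^h$ agrees with a decomposable function on a set of $\nu^2$-measure at least $\eta$. Among any more than $h/\eta$ of these sets, some $h+1$ have a non-null intersection. Now $K^h_\varepsilon$ is a polynomial of degree at most $h$ in $\varepsilon$, and equals $G^h$ at $\varepsilon=1$. By Lagrange interpolation, $G^h$ agrees with a decomposable function on that intersection. This is a contradiction.
\end{proof}

\begin{lemma}[Recurrence]\label{lem:rec}
Let $M\ge2$, and let each $K_i$ be a.e.\ positive with stationary density $g_i$. Under the calendar clock, (A2) holds if $q_t(j\mid\br_{0:t-1},\bx_{0:t-1})\ge\delta(\bx_{t-p:t-1})$ for all $j$ and $t\ge p$, for some $p$ and some positive measurable function $\delta$. Under the visit clock, it holds if $q_t$ is bounded below by a positive constant $\delta$.
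\end{lemma}
\begin{proof}
For the calendar clock, $Z_t=(B^1_t,\dots,B^M_t)$ is a stationary Markov chain with a positive transition density relative to its stationary law, so it is ergodic. Let $\delta_t$ be the minimum of $\delta(B^{j_1}_{t-p},\dots,B^{j_p}_{t-1})$ over all $j_1,\dots,j_p$. Given $Z$ and $\bR_{0:s-1}$, the probability that $(s,s+h)$ is a link of Regime $i$ with values in $E$ is at least
\[
\zeta_s=\delta_s\cdots\delta_{s+h}\,\mathbb I_E(B^i_s,B^i_{s+h}).
\]
The sequence $\zeta_s$ is stationary and ergodic with positive mean. So, almost surely, its sum diverges along some residue class modulo $h+1$. Conditionally on $Z$, L\'evy's extension of the Borel--Cantelli lemma gives (A2).

For the visit clock, condition on the sequences of values that the regimes will produce. Regime $i$ is visited infinitely often, and infinitely many of its consecutive pairs of values lie in $E$. Once the first value of such a pair has appeared, the second appears exactly $h$ steps later with conditional probability at least $\delta^h$. The same extension applies.
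\end{proof}

\section{Consistency of maximum likelihood estimation}\label{sec:mle}
Let $(\Theta,d)$ be a compact metric space. Each $\theta\in\Theta$ specifies a calendar-clock model with $M\ge2$ and $k\ge1$, where $k=k(\theta)$ is locally constant. The transition density $K_{\theta,i}$ has stationary density $g_{\theta,i}$, positive on $\X$. The i.i.d.\ regimes, if any, have disjoint supports that do not depend on $\theta$. The rule has the form $q_\theta(j\mid r_{t-1},\bx_{t-p:t-1})$ for a fixed $p\ge1$. We assume that there are $\delta>0$, $\rho\in(0,1)$, a function $V\ge1$ and a function $\omega$ with $\omega(0+)=0$ such that the following hold.
\begin{enumerate}
\item[(C1)] We have $q_\theta\ge\delta$, $|\log g_{\theta,j}|\le V$ on the support of $g_{\theta,j}$, and
\[
|\log K^h_{\theta,i}(x,y)-\log g_{\theta,i}(y)|\le\rho^h\{V(x)+V(y)\}.
\]
\item[(C2)] If $k(\theta)=k(\theta')$, then each of $\log q_\theta$, $\log g_{\theta,j}$ (on its support) and $\log K^h_{\theta,i}$ differs from its counterpart at $\theta'$ by at most $\omega(d(\theta,\theta'))$ times the sum of $V$ over its observation arguments.
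\end{enumerate}

By (C1) and Scheff\'e's lemma, the latent process $Z=(B^1,\dots,B^M)$ is mixing. The switch can be driven by i.i.d.\ uniform variables in such a way that, at each step and with probability $M\delta$, it picks a uniform regime without consulting the past. A run of $p$ such steps erases its memory. This defines $(R,X)$ for all integer times as a stationary function of $Z$ and the uniform variables, so $(R,X)$ is mixing. Let $\mathbb P^\theta$ be the resulting law of $X$.

Let $\ell(\theta;\bx_{0:T})=\log\sum_{\br}f(\br,\bx_{0:T})$, where the first $p$ regimes are taken to be uniform and independent. This is computed by the forward algorithm of \cite{bean}, with $p_{ij}$ replaced at time $t$ by the known number $q_\theta(j\mid i,\bx_{t-p:t-1})$. The truncated version $\ell^D$, also from \cite{bean}, replaces $K^h_{\theta,i}(x,y)$ by $g_{\theta,i}(y)$ for $h\ge D$. We put $\ell^\infty=\ell$.

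\begin{theorem}[Strong consistency]\label{thm:mle}
Assume (C1) and (C2). Let $X$ have law $\mathbb P^{\theta_0}$, with $\mathbb EV(X_0)<\infty$. Let $D_T\to\infty$ at any rate, with $D_T=\infty$ allowed, and let $\widehat\theta_T$ maximise $\ell^{D_T}(\cdot\,;\bX_{0:T})$. Then, almost surely, every limit point of $\widehat\theta_T$ lies in $\Theta_0=\{\theta:\mathbb P^\theta=\mathbb P^{\theta_0}\}$.

Suppose also that $\theta_0$ satisfies (A1), and that one of the following holds.
\begin{enumerate}
\item[(i)] No rule has feedback, and (A1) holds for every $\theta$ with $k(\theta)>k(\theta_0)$.
\item[(ii)] Every rule is decomposable, and $k(\theta)=1$ for every $\theta$.
\end{enumerate}
Then every $\theta\in\Theta_0$ has, after renumbering, the same number of regimes, the same densities and the same stationary law of $(R,X)$ as $\theta_0$. In particular, $k(\widehat\theta_T)=k(\theta_0)$ for all large $T$, with no penalty on the likelihood.
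\end{theorem}
The first assertion is of the type proved in \cite{leroux,douc} for hidden Markov models, and our block argument is in the same tradition. The second is where Section~\ref{sec:ident} is used.

\begin{proof}
We compare the terms (\ref{eq:density}) one regime sequence at a time. Each observation belongs to at most two links and enters at most $p$ switching probabilities. With $S_T=\sum_{t=0}^TV(X_t)$, which is $\mathcal O(T)$ almost surely, (C1) and (C2) give
\begin{equation}\label{eq:uniform}
|\ell^D(\theta)-\ell(\theta)|\le2\rho^DS_T,\qquad
|\ell(\theta)-\ell(\theta')|\le(p+2)\,\omega(d(\theta,\theta'))\,S_T,
\end{equation}
the latter when $k(\theta)=k(\theta')$. Also $|\ell(\theta)|$ is at most a constant times $S_T$. For the lower bound, use the sequence that stays in Regime 1.

Now cut the data just before time $u$, and start the model afresh there. This changes at most $p$ switching probabilities, and replaces $K^{t-s}(x_s,x_t)$ by $g(x_t)$ on the links with $s<u\le t$. Each time belongs to at most one such link. So the loglikelihood differs from the sum of the loglikelihoods of the two pieces by at most
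\[
W_u=p\log(1/\delta)+\sum_{t\in\mathbb Z}\rho^{|t-u|}V(X_t),
\]
which is stationary and integrable. Cut at every multiple of $n\ge p$. The ergodic theorem gives, almost surely,
\begin{equation}\label{eq:blocks}
\limsup_{T\to\infty}\frac{\ell(\theta;\bX_{0:T})-\ell(\theta_0;\bX_{0:T})}{T}\le\frac{2\,\mathbb EW_0-I_n}{n},
\end{equation}
where $I_n=\mathbb E[\ell(\theta_0;\bX_{0:n-1})-\ell(\theta;\bX_{0:n-1})]$.

Given $Z$, the stationary switch and the freshly started switch differ only in the law of their first $p$ values. In both, each possibility has probability between $\delta^p$ and $1$. Hence $e^{\ell}$ is within a factor $\delta^{-p}$ of the stationary density. It follows that $I_n$ is at least the Kullback--Leibler divergence between the $n$-dimensional marginals of $\mathbb P^{\theta_0}$ and $\mathbb P^\theta$, less $2p\log(1/\delta)$. If $\theta\notin\Theta_0$, these are distinct ergodic laws. They are therefore mutually singular, and $I_n\to\infty$.

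So the right-hand side of (\ref{eq:blocks}) is negative for some $n$. By (\ref{eq:uniform}), $\theta$ has a neighbourhood throughout which $\ell^{D_T}$ is eventually smaller than $\ell^{D_T}(\theta_0)$. Countably many such neighbourhoods cover $\Theta\setminus\Theta_0$, which proves the first assertion.

Let $\theta\in\Theta_0$. In case (i), the stationary versions are models in the sense of Section~\ref{sec:model}, and Lemma~\ref{lem:rec} gives (A2). Apply Theorem~\ref{thm:param}(ii), taking $\M$ to be $\theta_0$ if $k(\theta)\le k(\theta_0)$, and to be $\theta$ otherwise.

In case (ii), condition both stationary models on $\bX_{-p:-1}=\boldsymbol\xi$. For almost every $\boldsymbol\xi$, the two conditional laws of $\{X_t\}_{t\ge0}$ agree, and by Fubini's theorem the rules remain decomposable when some of their arguments are fixed at the values in $\boldsymbol\xi$. In either model, let $\gamma(j,\mathrm db)$ be the conditional law of $(R_{-1},B^1_{-1})$. The conditional density of $(\bR_{0:n},\bX_{0:n})$ has the form (\ref{eq:density}), with $a_{\br}$ a sum over $j=r_{-1}$. Each summand is a product of switching probabilities, i.i.d.\ densities, and the one-variable factor $\int\gamma(j,\mathrm db)K^{u+1}(b,x_u)$, where $u$ is the first visit to Regime 1. If there is no visit, this factor is $\gamma(j,\X)$. Thus $a_{\br}$ is decomposable.

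The conditional law of $(R,X)$ is absolutely continuous with respect to the freshly started law, so it inherits (A2). By Remark 3.1 and Theorem~\ref{thm:param}(i), the transition densities agree, and so do the conditional laws of $(R,X)$. Integrating over $\boldsymbol\xi$ gives equality of the stationary laws, and hence of the i.i.d.\ densities.
\end{proof}

\section{An application to electricity price models}\label{sec:appl}
\begin{example}[Base, spike and drop regimes]
Take a stationary Gaussian AR(1) base regime, a shifted log-normal or shifted Gamma spike regime on $(b_2,\infty)$ and, optionally, a reflected log-normal drop regime on $(-\infty,b_1)$, where $b_1<b_2$ are known. These are the models fitted to South Australian prices in \cite{bean}. Let the transition probabilities be either constants bounded below by $\delta$, or $\delta$ plus $1-M\delta$ times a multinomial logistic function of the last $p$ prices.

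On any compact set of parameters with $|\phi|<1$ and positive scale and shape parameters, the explicit densities show that (C1) and (C2) hold with $V$ equal a.e.\ to a multiple of
\[
1+x^2+\log^2|x-b_1|+\log^2|x-b_2|.
\]
This function is integrable in every regime. If the true autoregressive coefficient $\phi$ is non-zero, Lemma~\ref{lem:gauss} gives (A1). By Theorem~\ref{thm:mle}(ii), the exact and truncated estimators are strongly consistent. Theorem~\ref{thm:mle}(i) covers the two models simulated in \cite{bean} in the same way. It also covers two AR(1) regimes with \emph{equal} parameters.

Theorem~\ref{thm:param} says more. Suppose that the true model has a base regime and a spike regime. Then any model with one Markov regime, one i.i.d.\ regime and a decomposable rule that reproduces the law of the prices also reproduces every smoothed probability $\mathbb P(R_t=2\mid\bX_{0:T})$, whatever its densities. The classification of prices as spikes therefore does not rest on the parametric forms.
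\end{example}

\begin{example}[A fully nonparametric class]
Let $\X=[0,1]$, with one Markov regime and one i.i.d.\ regime. Let $\Theta$ consist of all transition densities, spike densities and rules $q(j\mid i,x_{t-1})$ that are bounded below by a small constant and Lipschitz with a large constant. With the uniform metric, $\Theta$ is compact. Doeblin's inequality gives (C1) and (C2) with $V$ constant, and the rules are decomposable by Example~\ref{ex:rules}(ii). So all three functions are estimated consistently whenever the true transition density satisfies (A1).

Such densities are dense in the class. By convexity and Lemma~\ref{lem:generic}, it is enough to find one. Let
\[
G(x,y)=1+2\sum_{m\ge1}\lambda_m\cos2\pi m(x-y),
\]
with the $\lambda_m$ independent and uniform on $[0,4^{-m}]$. Then $G^h$ has the same form, with coefficients $\lambda_m^h$. For a.e.\ grid $(\xi_i,\eta_j)_{i,j\le N}$, the vectors $(\cos2\pi m(\xi_i-\eta_j))_{i,j}$ with $m\ge1$ span $\mathbb R^{N^2}$, by a Vandermonde argument. The $N^2$ values $G^h(\xi_i,\eta_j)$ then have a joint density as functions of $(\lambda_m)$. By Fubini's theorem, for almost every $(\lambda_m)$ they are algebraically independent on a.e.\ grid, for all $N$ and $h$. If $G^h$ were decomposable on a non-null set, then, as in the proof of Lemma~\ref{lem:gauss}, their transcendence degree would be at most $2dN$ with positive probability, for a fixed $d$. So $G$ satisfies (A1) almost surely.
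\end{example}

\section{Conclusions}\label{sec:concl}
We have shown that independence of the regimes is itself a source of identification. It does the work done elsewhere by Gaussian transitions or by a full-rank Markov switch, and it continues to do so under feedback. The law of the observations determines the joint law of the observations and their links, and through it the Markov regimes and, up to the stated ambiguities, the switch. For positive models with an i.i.d.\ regime and a recurrent decomposable switch, the first of these conclusions holds exactly when the transition densities are nowhere decomposable.

The results have limits. Condition (A1) excludes discrete observations. Identification over all decomposable rules is a statement about laws, and we claim estimability only over the compact classes of Section~\ref{sec:mle}. Under feedback, Theorems~\ref{thm:links} and~\ref{thm:param} allow any number of Markov regimes, but our proof that the estimator recovers the true parameters allows only one. With two or more, stationarity makes the first observations of different regimes dependent, and the density no longer has the form (\ref{eq:density}). That case, rates of convergence, and regimes of higher order are left open.

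\end{document}
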